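# On the Partial Restricted Isometry Property at Every Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial restricted isometry property asks that a matrix with $N$ columns act on $t$-sparse vectors as an isometry, up to a factor $1\pm\delta$, after a prescribed block of $r$ columns is projected out. We ask how many rows are needed if the block may be placed anywhere. For $N$ polynomial in $r$ and $\delta\le(\log N)^{-3}$, the answer has order $(r/\delta)\min\{t,\log N\}$, under mild side conditions. Gaussian matrices miss this by a factor $\log N$ when $t$ is bounded. For fixed $\delta$ and $t$, order $r\log N/\log\log N$ rows suffice, fewer than any restricted isometry of order $r$ can have. This count is optimal among matrices of coherence at most $(\log N)^{-4}$, and every matrix needs order $r(\log N)^{1/10}$ rows.

**Index Terms.** Partial sparse recovery, restricted isometry property, coherence, lower bounds.

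## I. Introduction

In partially sparse recovery one observes $y=Ax$, with $A\in\mathbb R^{k\times N}$. The vector $x$ is arbitrary on a known set $T$ of $r$ coordinates and sparse elsewhere. Bandeira, Scheinberg and Vicente [1] showed that stable recovery follows from the *partial RIP*, which is the restricted isometry property of the other columns once those in $T$ are projected out. For one given $T$ and a fixed constant, Gaussian matrices have the partial RIP of order $t$ with $O(r+t\log N)$ rows.

The matrix is often built before $T$ is known, and $T$ may even be computed from earlier measurements [2], [3]. One then wants the partial RIP at every location. By [1, Section IV], the RIP of order $r+t$ is enough, at a cost of order $r\log(N/r)$ rows. Is the partial RIP at every location cheaper than that, and what is its true cost?

Null space conditions over all locations were considered by Wang and Yin [3] and by Mansour and Saab [4]. Herzet et al. [5] used the property studied here under the name *projected RIP*, and bounded its constants by the coherence. That bound requires order $r^2$ rows. Davenport et al. [6] derived the property from the RIP. In the other direction, volume arguments such as that of Nelson, Nguyễn and Woodruff [7] give order $r\log(N/r)/\log r$. For polynomial $N$ this is no better than the trivial bound $r$.

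Our contribution is a construction and two lower bounds. For polynomial $N$ and $t\le\delta r$ we obtain the property with

$$
k=O\left(\frac r\delta\min\{t,\log N\}+\frac{r\log N}{\log(2+\delta t^{-1}\log N)}\right)
$$

rows. When $\delta\le(\log N)^{-3}$ the first term dominates, and we prove that no matrix does better. When $\delta$ and $t$ are fixed the second term dominates. We prove that it is optimal under a weak coherence assumption, and we prove a smaller superlinear bound with no assumption.

### A. Notation

The columns of $A$ are $a_j$, and $A_T$ consists of those indexed by $T\subseteq[N]$. The orthogonal projection onto the complement of the range of $A_T$ is $\mathcal P_T$. We write $\|\cdot\|$ for the Euclidean and operator norms. The *coherence* of $A$ is $\max_{i\ne j}|\langle a_i,a_j\rangle|$. The symbols $\mathbb E_i,\mathbb E_j$ denote uniform averages over $[N]$. The constants $c,C>0$ may change from line to line. They are absolute, except in Section VI, where they depend on a parameter $D$.

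## II. Two Standard Tools

The first tool is Maurey's empirical method [8].

**Lemma II.1.** For all $z\in\mathbb R^k$, $w\in\mathbb R^N$ and integers $n\ge1$, there is an $n$-sparse $w'$, supported within the support of $w$, such that

$$
\|z-Aw'\|^2\le\|z-Aw\|^2+\frac{\|w\|_1^2}{n}\max_j\|a_j\|^2 .
$$

To see this, average $n$ independent copies of the vector equal to $\|w\|_1\operatorname{sign}(w_j)e_j$ with probability $|w_j|/\|w\|_1$.

The second tool combines theorems of Rogozin and Ball; see [9, Theorem 1.2].

**Lemma II.2.** If the $\xi_j$ are independent with densities bounded by $1$, then $\sum_jx_j\xi_j$ has density bounded by $\sqrt2/\|x\|$.

## III. Uniform Partial RIP

Throughout, $r,t\ge1$, $r+t\le N$ and $0<\delta\le1/2$. Our $t$ is the order $s-r$ of [1].

**Definition III.1 (Uniform Partial RIP).** The matrix $A$ has the *uniform partial RIP* with parameters $(r,t,\delta)$ if, for every $T$ with $|T|\le r$, the matrix $A_T$ has full column rank and

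$$
(1-\delta)\|u\|^2\le\|\mathcal P_TAu\|^2\le(1+\delta)\|u\|^2
$$

for all $t$-sparse $u$ supported outside $T$. The least number of rows of such a matrix is denoted by $k^*(N,r,t,\delta)$.

In particular $k\ge r$ and $\|a_j\|^2\le3/2$. For $t=1$ and unit columns, the property says that each column is at distance at least $\sqrt{1-\delta}$ from the span of any $r$ others.

The property has a useful dual form. The image of a sparse vector is close to a vector that is almost orthogonal to all the other columns.

**Proposition III.1.** Let $A$ have the uniform partial RIP, and put $\lambda=2\sqrt{\delta/r}$. For each $t$-sparse unit vector $u$ there is $y(u)\in\mathbb R^k$, with $y(-u)=-y(u)$, such that

$$
\|y(u)\|^2\le2,\qquad \langle y(u),Au\rangle\ge\tfrac12,\qquad \|y(u)-Au\|^2\le2\delta,
$$

and $|\langle y(u),a_j\rangle|\le\lambda$ for all $j\notin\operatorname{supp}u$.

**Proof.** Let $w$ minimize $\Phi(w)=\|Au-Aw\|^2+\frac2r\|w\|_1^2$ over vectors vanishing on $\operatorname{supp}u$. Use $-w$ for $-u$, and put $y=Au-Aw$. Lemma II.1 gives $\Phi(w)\ge1-\delta$. Perturbing one coordinate of $w$, or rescaling $w$, gives

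$$
|\langle y,a_j\rangle|\le\tfrac2r\|w\|_1\quad(j\notin\operatorname{supp}u),\qquad \langle y,Aw\rangle=\tfrac2r\|w\|_1^2 .
$$

Hence $\langle y,Au\rangle=\Phi(w)$, and

$$
1+\delta\ge\|Au\|^2=\Phi(w)+\tfrac2r\|w\|_1^2+\|Aw\|^2 .
$$

It follows that $\|y\|^2\le\Phi(w)\le2$, $\|Aw\|^2\le2\delta$ and $\|w\|_1^2\le\delta r$. ∎

## IV. A Lower Bound for Small Constants

For $t=1$ the next theorem is a form of the Welch bound [10]. Its content is that the costs of $t$ sparse coordinates add up.

**Theorem IV.1.** If $A\in\mathbb R^{k\times N}$ has the uniform partial RIP with parameters $(r,t,\delta)$ and $N\ge e^6k$, then

$$
k\ge c\,\frac r\delta\,\min\{t,\ \log(N/k),\ \delta^{-1/3}\}.
$$

**Proof.** Replace $t$ by $\lfloor\min\{t,\frac16\log(N/k),\delta^{-1/3}\}\rfloor\ge1$. Then

$$
t^3\delta\le1,\qquad t^38^tk/N\le1, \tag{1}
$$

and it suffices to prove $\sqrt{t/k}\le C\lambda$. We test $y(u)$, for a random $u$, against a nonnegative variant of a Riesz product.

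*Step 1: the test function.* Put

$$
\Sigma=\mathbb E_ja_ja_j^\top,\quad \tau=\frac1{8k},\quad W=(\Sigma+\tau I)^{-1},\quad v_i=\sqrt\tau\,Wa_i .
$$

Then $\mathbb E_iv_iv_i^\top=\tau W\Sigma W\preceq I/4$. Let $\phi(i,j)=\langle v_i,a_j\rangle$ for $i\ne j$ and $\phi(j,j)=0$, so that $\mathbb E_i\phi(i,j)^2\le1/2$.

Let $g(i,j)=|\phi(i,j)|+b_j$ for $i\ne j$ and $g(j,j)=0$. Here $b_j\in[0,2]$ is chosen so that $\mathbb E_ig(i,j)=1$. Draw independent uniform indices $i_1,\dots,i_t$ and signs $\epsilon_1,\dots,\epsilon_t$, and define

$$
h(j)=\prod_{m=1}^t\big(g(i_m,j)+\epsilon_m\phi(i_m,j)\big).
$$

This function is nonnegative and vanishes on $S=\{i_1,\dots,i_t\}$. Each factor has mean $1$ and second moment at most $8$, and so does $g(i_m,j)$.

Write $y_i=y(e_i)$ and $\bar y=t^{-1/2}\sum_m\epsilon_my_{i_m}$. If the indices are distinct, let $y=y(t^{-1/2}\sum_m\epsilon_me_{i_m})$. Otherwise let $y=\bar y$; this happens with probability at most $t^2/N$. By Cauchy–Schwarz and (1),

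$$
\mathbb E\,\mathbb E_jh(j)\langle y,a_j\rangle\le\lambda+\sqrt t\,\lambda\,(8^tt^2/N)^{1/2}\le2\lambda. \tag{2}
$$

*Step 2: the linear part.* By independence,

$$
\mathbb E\,\mathbb E_jh(j)\langle\bar y,a_j\rangle=\sqrt t\;\mathbb E_{i,j}\,\phi(i,j)\langle y_i,a_j\rangle .
$$

Since $\Sigma W=I-\tau W$, the last average equals

$$
\sqrt\tau\;\mathbb E_i\Big[\langle a_i,y_i\rangle-\langle\tau Wa_i,y_i\rangle-\tfrac1N\langle a_i,Wa_i\rangle\langle y_i,a_i\rangle\Big].
$$

The first term is at least $1/2$. The second has mean at most $1/4$, because $\mathbb E_i\|\tau Wa_i\|^2\le k\tau/4$. The third has mean at most $2k/N\le1/8$. Thus

$$
\mathbb E\,\mathbb E_jh(j)\langle\bar y,a_j\rangle\ge\sqrt{t\tau}/8. \tag{3}
$$

*Step 3: the remainder.* The vector $z=y-\bar y$ is odd in the signs. Proposition III.1 gives

$$
\|z\|^2\le8\delta t=2tr\lambda^2,\qquad |\langle z,a_j\rangle|\le2\sqrt t\,\lambda\quad(j\notin S). \tag{4}
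$$

Telescoping the product gives

$$
h(j)=\prod_mg(i_m,j)+\sum_m\epsilon_m\phi(i_m,j)h_m(j),
$$

where

$$
h_m(j)=\prod_{l<m}\big(g(i_l,j)+\epsilon_l\phi(i_l,j)\big)\prod_{l>m}g(i_l,j).
$$

By oddness, the first product contributes nothing to $\mathbb E\,\mathbb E_jh(j)\langle z,a_j\rangle$. It remains to bound $X_m=\mathbb E_jh_m(j)\phi(i_m,j)\langle z,a_j\rangle$.

Condition on everything except $i=i_m$. The weights $\nu_j=h_m(j)/N\ge0$ are then fixed, and vanish on $S\setminus\{i\}$. Put $Z=\sum_j\nu_j$, which we may assume positive, and

$$
\Sigma_\nu=\sum_j\nu_ja_ja_j^\top,\qquad H=\Sigma_\nu+\frac ZrI,\qquad \Pi=\Sigma_\nu H^{-1}.
$$

We have $0\preceq\Pi\preceq I$ and $\Pi\preceq(r/Z)\Sigma_\nu$. Therefore

$$
\langle a_j,\Pi a_j\rangle\le2\langle y_j,\Pi y_j\rangle+2\|a_j-y_j\|^2\le12\delta+8r\nu_j/Z,
$$

and so

$$
\mathbb E_i\langle v_i,\Sigma_\nu\Pi v_i\rangle\le\tfrac14\operatorname{tr}(\Sigma_\nu\Pi)\le3\delta Z+2r\|\nu\|^2/Z. \tag{5}
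$$

By (4), $\langle z,Hz\rangle\le t\lambda^2(6Z+4r\nu_i)$, and the mean of this bound over $i$ is at most $10t\lambda^2Z$. Now

$$
X_m=\langle z,\Sigma_\nu v_i\rangle-\nu_i\langle z,a_i\rangle\langle v_i,a_i\rangle .
$$

In absolute value, the first term is at most $\langle z,Hz\rangle^{1/2}\langle v_i,\Sigma_\nu\Pi v_i\rangle^{1/2}$, and the second is at most $C\nu_i\lambda\sqrt{trk}$. Using (5), Cauchy–Schwarz and $r\le k$, we obtain

$$
\mathbb E_i|X_m|\le C\sqrt t\,\lambda\big(\sqrt\delta\,Z+\sqrt r\,\|\nu\|+Zk/N\big).
$$

Finally, $\mathbb EZ=1$ and $\mathbb E\|\nu\|^2\le8^t/N$. By (1), $\sum_m\mathbb E|X_m|\le C\lambda$. Together with (2) and (3), this gives $\sqrt{t/k}\le C\lambda$. ∎

## V. Lower Bounds for Fixed Constants

For fixed $t$ and $\delta$, Theorem IV.1 gives only $k\ge cr$. The superlinear cost comes from the following geometric fact.

**Proposition V.1.** There is an absolute constant $p_0$ with the following property. Let $p\ge p_0$, and let $a_1,\dots,a_N\in\mathbb R^k$ have norms at most $1$ and coherence at most $p^{-4}$. If

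$$
\frac kr\le\frac p{128\log p}\qquad\text{and}\qquad N\ge ke^{18p},
$$

then some $a_i$ is at distance less than $1/2$ from the span of at most $r$ of the others.

The proof builds two random sparse combinations whose means differ by nearly $a_i$. A Lindeberg-type interpolation, with geometrically shrinking steps, shows that after centering both are close to the same Gaussian. They can therefore be coupled so that their fluctuations cancel.

**Proof.** We may assume that no $a_j$ vanishes and that $r\le k$, since otherwise the claim is immediate.

*Step 1: normalization.* Put $\tau=p^{-5/2}/k$ and $\rho=p/k$. We rescale the vectors, in the spirit of Forster's transform [11]. For $\alpha\in[0,1]^N$ let

$$
b_j=\alpha_ja_j,\qquad \Sigma=\mathbb E_jb_jb_j^\top,\qquad W=(\Sigma+\tau I)^{-1}.
$$

By Brouwer's theorem we can choose $\alpha$ with $\alpha_j^2=\min\{1,2k/\langle a_j,Wa_j\rangle\}$ for all $j$.

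Put $G_{jl}=\langle b_j,b_l\rangle$ and $M_{jl}=\langle b_j,Wb_l\rangle$. Then

$$
|M_{jl}|\le2k,\qquad \mathbb E_jM_{jj}\le k,\qquad \mathbb E_{j,l}M_{jl}^2\le k,\qquad 0\preceq M\preceq G/\tau .
$$

Fix $i$ with $M_{ii}\le k$. Then $\alpha_i=1$, so $b_i=a_i$.

Let $d$ be the least even integer with $d\ge4p/\log p$. The Schur product theorem gives

$$
\mathbb E_{j,l}M_{jl}^{d+2}\le\tau^{-d}\,\mathbb E_{j,l}M_{jl}^2G_{jl}^d\le\tau^{-d}\big(p^{-4d}k+4k^2/N\big).
$$

Split according to whether $\rho|M_{jl}|\le2$, and note that $\rho/\tau=p^{7/2}$. For large $p$,

$$
\mathbb E_{j,l}M_{jl}^2e^{\rho|M_{jl}|}\le e^2k+e^{2p}\big(p^{-d/2}k+4p^{7d/2}k^2/N\big)\le10k .
$$

Separating the diagonal, we deduce

$$
\mathbb E_{j,l}|G_{jl}|\big(e^{\rho|M_{jl}|}-1-\rho|M_{jl}|\big)\le5p^{-4}\rho^2k+\frac{e^{2p}}N\le\frac6{p^2k}. \tag{6}
$$

*Step 2: a sparse random sum is nearly Gaussian.* Put $n=r/32$ and $B=\sqrt{kp}$. For $0\le s\le n$ let

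$$
\sigma(s)=\sigma_0e^{-\rho s/2},\qquad \ell(s)=\sqrt\rho\,\sigma(s),
$$

where $\sigma_0$ is determined by $\int_0^n\ell=B$. Since $\rho n/2\ge2\log p$, we have $\sigma_0\le p$ and $\sigma(n)\le1/p$.

Let $\gamma\in[-1,1]^N$. At each time $s$ of a rate-one Poisson process, draw $j$ uniformly, draw a sign $\xi$ with mean $\gamma_j$, and add $\xi\ell(s)b_j$ to a running sum. Let $X_s^\gamma$ be that sum minus its mean $(\int_0^s\ell)\,\mathbb E_j\gamma_jb_j$.

Let $\Gamma$ be an independent centered Gaussian vector with covariance $W^{-1}$. We claim that every $1$-Lipschitz function $f$ satisfies

$$
|\mathbb Ef(X_n^\gamma)-\mathbb Ef(\sigma_0\Gamma)|\le Cp^{-1/4}. \tag{7}
$$

Put $f_\sigma(x)=\mathbb Ef(x+\sigma\Gamma)$ and $F(s)=\mathbb Ef_{\sigma(s)}(X^\gamma_s)$. Let $R_x(v)$ be $f_\sigma(x+v)$ minus its second-order Taylor polynomial at $x$. Because $(\sigma^2)'=-\ell^2$, the second-order terms involving $\Sigma$ cancel, and

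$$
F'(s)=\mathbb E\Big[-\tfrac12\ell^2\tau\,\Delta f_\sigma(X_s^\gamma)+\mathbb E_{j,\xi}R_{X_s^\gamma}(\xi\ell b_j)\Big]. \tag{8}
$$

Gaussian integration by parts gives $|\Delta f_\sigma|\le\mathbb E\|W\Gamma\|/\sigma\le\sqrt{k/\tau}/\sigma$. So the first term of (8) integrates to at most $\sigma_0\sqrt{k\tau}\le p^{-1/4}$ in absolute value.

For the second term, shifting the Gaussian density gives

$$
R_x(v)=\int_0^1\mathbb E\big[\langle\nabla f(x+\sigma\Gamma),v\rangle\,\psi_{\theta v}\big]\,d\theta,
$$

where

$$
\psi_v=\exp\Big(\frac{\langle\Gamma,Wv\rangle}\sigma-\frac{\langle v,Wv\rangle}{2\sigma^2}\Big)-1-\frac{\langle\Gamma,Wv\rangle}\sigma .
$$

We have $\mathbb E\psi_v\psi_{v'}=e^\zeta-1-\zeta$, where $\zeta=\langle v,Wv'\rangle/\sigma^2$. Hence $\mathbb E_\Gamma\|\mathbb E_{j,\xi}\,\xi b_j\psi_{\theta\xi\ell b_j}\|^2$ is at most the left side of (6). Since $\|\nabla f\|\le1$,

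$$
|\mathbb E_{j,\xi}R_x(\xi\ell b_j)|\le\ell\sqrt{6/(p^2k)} .
$$

This integrates to $\sqrt{6/p}$. Also $F(0)=\mathbb Ef(\sigma_0\Gamma)$, and $|F(n)-\mathbb Ef(X_n^\gamma)|\le\sigma(n)\mathbb E\|\Gamma\|\le2/p$. This proves (7).

*Step 3: coupling.* By (7) and Kantorovich–Rubinstein duality, the processes for $\gamma$ and for $0$ can be coupled so that $\mathbb E\|X_n^\gamma-X_n^0\|\le Cp^{-1/4}$.

The two processes make $r/16$ jumps in expectation, so they make more than $r/2$ with probability at most $1/8$. They use the index $i$ with probability at most $r/(16N)\le1/8$. By Markov's inequality, some outcome avoids both events and has $\|X_n^\gamma-X_n^0\|\le Cp^{-1/4}$. Thus $B\,\mathbb E_j\gamma_jb_j$ is within $Cp^{-1/4}$ of the span of at most $\lfloor r/2\rfloor$ vectors other than $b_i$.

*Step 4: the target.* We have

$$
a_i=\mathbb E_jM_{ij}b_j+\tau Wb_i,\qquad \|\tau Wb_i\|^2\le\tau k,\qquad \mathbb E_jM_{ij}^2\le k .
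$$

The terms with $|M_{ij}|\le B$ are handled by Step 3, with $\gamma_j=M_{ij}/B$ for these $j$ and $\gamma_j=0$ otherwise.

The remaining coefficients $M_{ij}/N$ have $\ell_1$-norm at most $k/B=\sqrt{k/p}$. Discard the one with $j=i$, if present, at a cost of at most $k/N$. By Lemma II.1, the rest can be replaced by $\lceil r/2\rceil$ terms with squared error at most $2k/(pr)\le1/\log p$.

All the errors tend to zero as $p\to\infty$, which proves the proposition. ∎

**Theorem V.1.** Let $A\in\mathbb R^{k\times N}$ have the uniform partial RIP with parameters $(r,t,1/2)$. Suppose that $L=\log(N/r)$ exceeds a suitable absolute constant.

1. If $A$ has coherence at most $L^{-4}$, or if $t\ge3L^8$, then $k\ge c\,rL/\log L$.
2. In all cases, $k\ge c\,rL^{1/10}$.

**Proof.** The vectors $a_j/\sqrt2$ lie in the unit ball, and each is at distance at least $1/2$ from the span of any $r$ others.

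*Part 1.* For $|J|\le t$ we have $\sum_{j\in J}\langle a_i,a_j\rangle^2\le9/4$. If $t\ge3L^8$, each $i$ therefore has fewer than $3L^8$ indices $j$ with $|\langle a_i,a_j\rangle|>L^{-4}$. Under either hypothesis, a greedy selection gives at least $N/(3L^8)$ columns of coherence at most $L^{-4}$.

Take $p=L/20$. If $k/r\le p/(128\log p)$, the selected columns number at least $ke^{18p}$. This contradicts Proposition V.1.

*Part 2.* Put $p=(L/40)^{1/9}$ and $R=\lceil p^8\rceil$, so that $20pR\le L$. It suffices to show $k>rp/(256\log p)$.

If $r<2R$, this follows from the volume bound $N\le5^k$ for $1/2$-separated points in the unit ball. So suppose that $r\ge2R$ and $k\le rp/(256\log p)$, and put $r'=\lfloor r/(2R)\rfloor$.

Start with $T=\emptyset$ and $F=[N]$, and repeat the following round $R$ times. Let $b_j=\mathcal P_Ta_j/\sqrt2$, and take a maximal $I\subseteq F$ on which these vectors have coherence at most $p^{-4}$. Since $|T|\le r/2$, each $b_j$ with $j\in F$ is at distance at least $1/2$ from the span of any $\lceil r/2\rceil$ others. Proposition V.1 therefore gives $|I|<ke^{18p}$.

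By maximality, each $j\in F$ can be assigned to some $i\in I$ with $|\langle b_i,b_j\rangle|>p^{-4}$, where $i=j$ is allowed. Choose the $r'$ elements of $I$ that receive the most assignments, or all of $I$ if it is smaller. Together they receive a fraction at least $r'/(ke^{18p})\ge e^{-19p}$ of $F$. Add them to $T$, and let the new $F$ consist of the other indices assigned to them.

By induction, $|F|\ge Ne^{-20pm}\ge r$ after $m\le R$ rounds. In each round, $\|b_j\|^2$ drops by more than $p^{-8}$ for every surviving $j$. This cannot happen $R$ times. ∎

## VI. Matrices with Uniform Partial RIP

Gaussian matrices cannot match these lower bounds for small $t$. Let the entries have variance $1/k$, and let $L=\log(N/r)$ be large. Given $a_1$, with high probability there are $r$ other columns whose components along $a_1$ exceed $\sqrt{L/k}$ in magnitude. Their signed sum has component at least $r\sqrt{L/k}$ along $a_1$, and an independent orthogonal part of squared norm $O(r)$. Projecting them out removes a fraction $c\min\{1,rL/k\}$ of $\|a_1\|^2$. So order $rL/\delta$ Gaussian rows are needed for small $\delta$, even when $t=1$.

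We therefore need coherence of the Welch order $k^{-1/2}$, together with a lower isometry bound on sparse vectors. We use the supports of DeVore's matrices [12] and fill them with random entries, as Kane and Nelson [13] did with codes for dimension reduction.

**Proposition VI.1.** Fix an integer $D\ge1$. Let $q$ be a sufficiently large prime, $k=q^2$, $N\le q^{D+1}$ and $r\le\min\{N,k/\sqrt{\log k}\}$. Put $\beta=1+r\log(k)/k$. There is $A\in\mathbb R^{k\times N}$ with unit columns and coherence at most $4D/\sqrt k$ such that

$$
\|Ax\|\ge e^{-C\beta}\|x\|\qquad\text{for all $r$-sparse }x .
$$

**Proof.** We may take $N=q^{D+1}$ and delete columns afterwards. Index the rows by $\mathbb F_q^2$. Let $\Omega_1,\dots,\Omega_N$ be the graphs of the polynomials of degree at most $D$. Each has $q$ points, and two of them share at most $D$.

For $l\in\Omega_j$ let $B_{lj}=\xi_{lj}/\sqrt q$, with the $\xi_{lj}$ independent and uniform on $[-1,-\frac12]\cup[\frac12,1]$. The other entries are zero. The columns of $B$ have norms in $[\frac12,1]$, and its coherence is at most $D/q$. We obtain $A$ by normalizing the columns, so it suffices to prove the lower bound for $B$.

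Take a $1/k$-net of the unit sphere of each $r$-dimensional coordinate subspace. The union of these nets has at most $N^r(3k)^r\le e^{C_1\beta k}$ points. We show that, for $\theta=e^{-C\beta}$ with $C$ large, each net point $x$ satisfies

$$
\mathbb P(\|Bx\|<2\theta)\le e^{-(C_1+1)\beta k}. \tag{9}
$$

A union bound then finishes the proof. Indeed, the error from the net is at most $\sqrt r/k\le\theta$ for large $q$, since $\beta\le1+\sqrt{\log k}$.

Let $S$ index the $n=\lfloor q/(2D)\rfloor$ entries of $x$ that are largest in magnitude. Write $x=u+w$ with $u=x_S$, and put $K=\sqrt{2D(C_1+1)\beta}$.

*Case 1: $\|w\|\le1/(32K)$.* Let $y$ be the restriction of $Bu$ to the rows that lie in exactly one $\Omega_i$ with $i\in S$. Each $i\in S$ owns at least $q/2$ such rows, so

$$
\|u\|^2/8\le\langle y,Bu\rangle=\|y\|^2\le\|u\|^2 .
$$

For $j\notin S$ we have $\sum_{l\in\Omega_j}y_l^2\le D\|u\|^2/q$. Given $y$, the variable $\langle y,Bw\rangle$ is thus a sum of independent symmetric terms whose squared bounds total at most $D\|u\|^2\|w\|^2/k$.

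By Hoeffding's inequality, it is at least $-K\|u\|\|w\|$ outside an event of probability $e^{-K^2k/(2D)}$. In that case $\|Bx\|\ge\|u\|/8-K\|w\|\ge1/32$, which gives (9).

*Case 2: $\|w\|>1/(32K)$.* Let $\bar x_j=\min\{|x_j|,\min_{i\in S}|x_i|\}$. Then $\|\bar x\|\ge\|w\|$ and $\bar x_j^2\le\|\bar x\|^2/n$. The numbers $v_l=q^{-1}\sum_{j:\,l\in\Omega_j}\bar x_j^2$ satisfy

$$
\sum_lv_l=\|\bar x\|^2,\qquad \sum_lv_l^2\le\Big(\frac D{q^2}+\frac1{qn}\Big)\|\bar x\|^4\le\frac{5D}k\|\bar x\|^4 .
$$

The rows with $v_l\ge\|\bar x\|^2/(2k)$ carry at least half of the first sum. By Cauchy–Schwarz, their number $m$ is at least $k/(20D)$.

On these rows the entries of $Bx$ are independent, and by Lemma II.2 their densities are at most $2\sqrt k/\|w\|$. A ball of radius $2\theta$ in $\mathbb R^m$ has volume at most $(2\theta\sqrt{2\pi e/m})^m$. Hence

$$
\mathbb P(\|Bx\|<2\theta)\le(C_2\sqrt\beta\,\theta)^m,
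$$

which gives (9) for $C$ large. ∎

**Theorem VI.1.** Fix an integer $D\ge1$. If $N\le r^D$ and $t\le\delta r$, then

$$
k^*(N,r,t,\delta)\le C\left(\frac r\delta\min\{t,\log N\}+\frac{r\log N}{\log(2+\delta t^{-1}\log N)}\right).
$$

**Proof.** It suffices to ensure two things. The RIP constant of order $t$ should be at most $\delta/2$. Also $\|(I-\mathcal P_T)Au\|^2\le\delta/2$ should hold whenever $|T|\le r$ and $u$ is a $t$-sparse unit vector supported outside $T$. Full column rank then follows by adding one column at a time.

Suppose first that $t\ge\log N$. Take a Gaussian matrix with $k\ge Cr\log(N)/\delta$ rows and entries of variance $1/k$. The first requirement holds with high probability because $k\ge Ct\log(N)/\delta^2$; see [14, Chapter 9]. For fixed $T$ and $u$, the variable $k\|(I-\mathcal P_T)Au\|^2$ is chi-squared with at most $r$ degrees of freedom. A union bound over $T$, the support of $u$ and a $1/2$-net bounds it uniformly by $C'r\log N$, with $C'$ absolute. This gives the second requirement.

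Now let $t<\log N$. Put

$$
H=\frac{\delta\log N}t,\qquad F=\frac{rt}\delta\Big(1+\frac H{\log(2+H)}\Big).
$$

Choose a prime $q$ with $C_0F\le k=q^2\le4C_0F$. We have $r\log N/\log(2+H)\le F\le3N^2$. For any fixed $\eta>0$, a large $C_0$ therefore ensures

$$
r\le k/\sqrt{\log k},\qquad r\log(k)/k\le\eta\log(2+H).
$$

Since $N\le q^{2D}$, Proposition VI.1 applies with degree $2D$. For $\eta$ small it gives a matrix with coherence $\mu\le8D/\sqrt k$, all of whose submatrices $A_T$ have least singular value at least $\theta=c(2+H)^{-1/4}$. The constant $c$ does not depend on $C_0$.

The RIP constant of order $t$ is at most $t\mu$, and this is at most $\delta/2$ because $k\ge C_0t^2/\delta^2$. Moreover,

$$
\|(I-\mathcal P_T)Au\|^2\le\frac{\|A_T^\top Au\|^2}{\theta^2}\le\frac{\mu^2rt}{\theta^2}\le\frac{C\delta}{C_0}\cdot\frac{\sqrt{2+H}}{1+H/\log(2+H)}\le\frac\delta2
$$

for $C_0$ large. ∎

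Combining this with the lower bounds answers our question in two regimes.

**Corollary VI.1.** Fix $D$, and let $(r/\delta)^{1+1/D}\le N\le r^D$ and $t\le\delta r$, with $N$ large.

1. If $\delta\le(\log N)^{-3}$, then, up to factors depending only on $D$,
$$
k^*(N,r,t,\delta)\asymp\frac r\delta\min\{t,\log N\}.
$$
2. For fixed $t$ and $\delta$, the least number of rows among matrices of coherence at most $(\log N)^{-4}$ has order $r\log N/\log\log N$.

**Proof.** The upper bounds come from Theorem VI.1. In the second case the matrix built there has coherence $O(r^{-1/2})$. For the lower bounds we may assume $k\le(r/\delta)\log N$. Then $\log(N/k)$ and $\log(N/r)$ both have order $\log N$, and Theorems IV.1 and V.1 apply. ∎

Note that the RIP of order $r$ with constant $1/2$ requires $c\,r\log(N/r)$ rows [14, Chapter 10]. The implication from RIP to partial RIP in [1] thus has no converse, even when the partial RIP holds at every location with an arbitrarily small fixed constant. The stable recovery theorem of [1, Section V] nevertheless applies to our matrices, wherever the dense block lies.

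## VII. Concluding Remarks

For polynomial $N$ and $\delta\le(\log N)^{-3}$, we have determined the cost of the partial RIP at every location up to constant factors. It grows linearly with the sparsity until $t$ reaches $\log N$, and only from that point are Gaussian matrices optimal.

For larger $\delta$ the answer is incomplete. With $t$ and $\delta$ fixed and no assumption on coherence, we have shown only that $k^*/r$ lies between the orders $(\log N)^{1/10}$ and $\log N/\log\log N$. We expect Theorem VI.1 to be sharp for all $\delta$ under the standing assumptions of Corollary VI.1, but we have not proved this.
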